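# Noise-Free Best Response in Interference Avoidance Games: A Counterexample and a Generic Convergence Result

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

In the interference avoidance game, each user of a synchronous CDMA channel chooses a signature vector that receives as little interference as possible. This is a potential game, and its round-robin best-response dynamic is the *eigen-iteration* [2]. The game can have Nash equilibria (N.E.) that are not local maxima of the potential, which Hicks and MacKenzie [1] call *elusive*. The known convergence proofs avoid these equilibria by altering the dynamic. Rose [3] adds deliberate attacks on other users. Anigstein and Anantharam [5] add random perturbations to the related MMSE update of [4]. The paper [1] carries their method over to games with multiple best responses, and [6] applies it to the eigen-iteration. Yet Rose reports that the unaltered iteration, started at random, reached an optimum in every experiment. This raises the question of whether a random start can replace all such devices.

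We show that in general it cannot, although for generic channel data it can.

* **Failure (Theorem 1).** There is a game with six users in $\mathbb R^7$ in which an open set of initial profiles is attracted to the elusive N.E. The channel noise covariance has exactly one repeated eigenvalue, and the failure persists on an open set of powers.
* **Convergence (Theorem 2).** Suppose that only the smallest eigenvalue of the noise covariance may be repeated, and that the users outnumber its multiplicity. This includes every overloaded system with white noise. Then, for all powers, almost no trajectory converges to an elusive N.E. For powers outside finitely many explicit hyperplanes, almost every trajectory converges to an optimum.

Equal powers lie on the excluded hyperplanes. For them we rule out a suboptimal limit, but not a suboptimal trajectory that has no limit.

Both results turn on multiple best responses. Every elusive N.E. of this game is a strict saddle. However, the saddle avoidance theorems of [7], [8], [9] need an update map that is differentiable at the saddle, and at a tie the eigen-iteration is not even single valued. Our positive result follows their scheme of pulling back a local null set, using a local theorem that allows ties. Powell [11] built functions on which ties make coordinate descent cycle among non-stationary points. In our counterexample all limit points are true equilibria, and a tie is what stabilizes them.

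## 2 PRELIMINARIES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. There are $K\ge2$ users with powers $p_k>0$, and a positive definite noise covariance $W$ on $\mathbb F^N$, $N\geq2$. The action of user $k$ is a unit vector $s_k$, taken up to a scalar of modulus one. "Almost every" refers to volume on the resulting product of projective spaces. Put

$$R=W+\sum_k p_ks_ks_k^*,\qquad R_k=R-p_ks_ks_k^*,\qquad f=\operatorname{tr}R^2. \tag{1}$$

User $k$ has utility $-s_k^*R_ks_k$. Since $f=\operatorname{tr}R_k^2+2p_ks_k^*R_ks_k+p_k^2$, the function $-f$ is a potential. A profile is *optimal* if it minimizes $f$. Adding a multiple of $I$ to $W$ changes $f$ by a constant and does not affect the game.

The best responses of user $k$ are the eigenvectors for the smallest eigenvalue of $R_k$. In one *round* of the eigen-iteration, the users choose best responses in order of their indices, with ties broken arbitrarily. We write $s[t]$ for the profile after $t$ rounds.

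Let $\rho_1\ge\dots\ge\rho_N$ be the eigenvalues of $R$. If $R_k$ has eigenvalues $\mu_1\le\dots\le\mu_N$, a best response gives $\rho_N=\min(\mu_1+p_k,\mu_2)$ and $\rho_1=\max(\mu_1+p_k,\mu_N)$. By interlacing and Weyl's inequalities, it follows that $\rho_N$ never decreases along the iteration and $\rho_1$ never increases.

A profile is a critical point of $f$ exactly when $Rs_k=\beta_ks_k$ for all $k$ and some scalars $\beta_k$. In that case $R$ commutes with every $s_ks_k^*$, and hence with $W$. Along a curve through a critical point with velocities $x_k\perp s_k$, the second-order Taylor coefficient of $f$ is

$$q(x)=\operatorname{tr}\dot R^2+2\sum_kp_kx_k^*(R-\beta_k)x_k,\qquad \dot R=\sum_kp_k(x_ks_k^*+s_kx_k^*). \tag{2}$$

The real symmetric operator $H$ of this form, and its block diagonal part $D$, are

$$(Hx)_k=2p_k\big[(I-s_ks_k^*)\dot Rs_k+(R-\beta_k)x_k\big],\qquad (Dx)_k=2p_k(R-\beta_k+p_k)x_k. \tag{3}$$

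Every N.E. is critical and has $D\succeq0$.

The absence of suboptimal local minima was proved in [5], and its second-order form for white noise and equal powers is in [10]. We need the second-order form in general. The proof uses a dominance argument familiar from the theory of moment maps [12].

**Proposition 1:** A critical point with $q\ge0$ is optimal. Hence every N.E. is either optimal, or is elusive and has a direction with $q<0$.

Proof: Let $e_a$ be an orthonormal basis with $Re_a=\rho_ae_a$ and $We_a=w_ae_a$. Fix $d$ with $\rho_d>\rho_{d+1}$. Put $E=\operatorname{span}(e_1,\dots,e_d)$ and $J=\{k:s_k\in E\}$. The other signatures are orthogonal to $E$. Let $\mathfrak b$ be the space of matrices $Y$ with $Y_{ba}=0$ whenever $w_b<w_a$, and consider

$$\Psi:\mathfrak b\times E^J\to(\mathbb F^N)^J,\qquad \Psi(Y,(y_k))=(Yy_k).$$

We claim that the derivative of $\Psi$ at $(I,(s_k))$ is onto. If not, there are vectors $x_k\perp E$, $k\in J$, not all zero, such that $B=\sum_Jp_kx_ks_k^*$ is orthogonal to $\mathfrak b$. Thus $B_{ba}\ne0$ only if $a\le d<b$ and $w_b<w_a$. For these pairs put $\Omega_{ba}=B_{ba}/(w_a-w_b)$ and $\Omega_{ab}=-\overline{\Omega_{ba}}$, and let all other entries vanish. Then $\Omega W-W\Omega=B+B^*$.

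Set $x_k=0$ for $k\notin J$, and consider the normalized signatures $e^{h\Omega}(s_k+hx_k)$. The matrix $e^{-h\Omega}R(h)e^{h\Omega}$ has no first-order term in $h$. So the coefficient of $h^2$ in $f$ is

$$2\sum_{k\in J}p_kx_k^*(R-\beta_k)x_k-2\sum_{a\le d<b}|\Omega_{ba}|^2(\rho_a-\rho_b)(w_a-w_b)<0 .$$

This contradicts $q\ge0$ and proves the claim.

Complexify if $\mathbb F=\mathbb R$. A complex polynomial map whose derivative is onto at some point has dense image. Hence, for a dense set of complex profiles $s'$, all $s'_k$ with $k\in J$ lie in a space $E'=YE$ with $Y\in\mathfrak b$ invertible. Such a $Y$ preserves each space $F_c=\operatorname{span}\{e_a:w_a>c\}$. Writing $P$ for orthogonal projections, we get

$$\operatorname{tr}(P_{E'}W)=\int_0^\infty\operatorname{tr}(P_{E'}P_{F_c})\,dc\ge\int_0^\infty\dim(E\cap F_c)\,dc=\operatorname{tr}(P_EW).$$

By Ky Fan's principle, the eigenvalues of $R(s')$ satisfy

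$$\rho_1'+\dots+\rho'_d\ge\operatorname{tr}(P_EW)+\sum_Jp_k=\rho_1+\dots+\rho_d .$$

By continuity this holds for every $s'$. Since the trace of $R$ is constant, summation by parts gives

$$f(s')-f(s)\ge2\sum_a\rho_a(\rho_a'-\rho_a)=2\sum_{d<N}(\rho_d-\rho_{d+1})\sum_{a\le d}(\rho'_a-\rho_a)\ge0.\qquad\square$$

The next two propositions apply to any potential game near a smooth critical point. Let $f$ be a $C^2$ function on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_K}$, critical at $0$, with second-order term $q(x)=x^THx$. Write $H=D+L+L^T$, with $D$ block diagonal and $L$ strictly lower block triangular. A round of best responses from $x$ to $y$ satisfies

$$\Theta_k(x,y):=\nabla_kf(y_1,\dots,y_k,x_{k+1},\dots,x_K)=0,\qquad k=1,\dots,K. \tag{4}$$

The linearization of (4) is $(D+L)y+L^Tx=0$. When $D\succ0$, this is the Gauss–Seidel iteration, and the following estimate is classical.

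**Proposition 2:** If $D\succ0$ and $A=-(D+L)^{-1}L^T$, there is $c>0$ such that $q(Ax)\le q(x)-c|q(x)|$ for all $x$.

Proof: We have $(D+L)(Ax-x)=-Hx$, and so $q(Ax)=q(x)-(Ax-x)^TD(Ax-x)$. The subtracted term is at least a positive multiple of $|Hx|^2$, which is at least a positive multiple of $|q(x)|$. $\square$

At a tie, $D$ is singular and (4) need not determine $y$. The next result covers this case.

**Proposition 3:** Suppose that $D\succeq0$, that $H$ has a negative eigenvalue, and that $\ker H\cap\ker D=\{0\}$. Then there are a product $U$ of closed balls about $0$ and a null set $\Sigma'\subset\mathbb R^{n_2}\times\dots\times\mathbb R^{n_K}$ with the following property. Every infinite sequence in $U$ with $\Theta(x[t],x[t+1])=0$ for all $t\ge0$ has $x_{-1}[0]\in\Sigma'$.

Proof: Put $M=D+L$. We first show that $\det(zM+L^T)$ is not identically zero. Otherwise, for each $z\neq1$ with $|z|=1$, there is a unit vector $v$ with $Hv=(1-z)Mv$. Since $\operatorname{Re}(1-z)^{-1}=\frac12$, we get $\operatorname{Re}v^*Mv=\frac12v^*Hv$. But $M+M^T=H+D$, so $v^*Dv=0$ and $Dv=0$. Letting $z\to1$ produces a unit vector in $\ker H\cap\ker D$, a contradiction.

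The pencil is therefore regular and has a Weierstrass form [13, Ch. XII]. After invertible real changes of the unknowns and of the equations, $My+L^Tx=0$ becomes

$$y_{\rm I}=A_1x_{\rm I},\qquad x_{\rm II}=A_2y_{\rm II}.$$

Here $A_1$ has spectral radius at most $1$, and $A_2$ has spectral radius less than $1$. Block II collects the infinite eigenvalues and those of modulus greater than $1$.

Block II is not empty. If it were, $M$ would be invertible, so $D\succ0$, and the Gauss–Seidel matrix $A$ would have spectral radius at most $1$. But by Proposition 2, $|q(A^tx)|$ grows exponentially when $q(x)<0$.

Choose $1<a<b$ and norms on the two blocks with $|A_1|\le a$ and $|A_2|\le1/b$. Let $\|\cdot\|$ be the larger of the two block norms. Take two solutions of $\Theta=0$ in $U\times U$, with difference $(\xi,\eta)$. Since $\Theta$ is $C^1$, for any $\delta>0$ we can make $U$ so small that

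$$|\eta_{\rm I}-A_1\xi_{\rm I}|,\ \ |\xi_{\rm II}-A_2\eta_{\rm II}|\ \le\ \delta(\|\xi\|+\|\eta\|).$$

Suppose that $\|\xi\|=|\xi_{\rm II}|>0$. The second bound gives $\|\eta\|\ge b'\|\xi\|$, where $b'=(1-\delta)/(b^{-1}+\delta)$. For small $\delta$ we have $b'>1$, and the first bound gives $|\eta_{\rm I}|<\|\eta\|$. Thus $\|\eta\|=|\eta_{\rm II}|$, and the argument can be repeated.

Since $U$ is bounded, the starting points of two infinite sequences in $U$ cannot differ by a nonzero vector of block II. The set $\Sigma$ of such starting points is compact, so it is null by Fubini's theorem. Finally, $\Theta$ does not involve $x_1$. Hence $\Sigma=U_1\times\Sigma'$, and $\Sigma'$ is null. $\square$

We return to interference avoidance. Let $m$ be the multiplicity of the smallest eigenvalue $w_{\min}$ of $W$. If $m\ge K$, every best response lies in $\ker(W-w_{\min})$ and is orthogonal to all other signatures, so the profile is optimal after one round. Setting this case aside, call $W$ *admissible* if $m<K$ and all other eigenvalues of $W$ are simple.

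**Proposition 4:** Let $W$ be admissible, and let $\mathcal N$ be a null set of partial profiles $s_{-1}$. For almost every $s[0]$, every best response along the trajectory is unique, and $s_{-1}[t]\notin\mathcal N$ for all $t$.

Proof: With indices taken modulo $K$, the move of user $k$ sends $s_{-k}$ to the new $s_{-(k+1)}$. It suffices to show that this map is single valued almost everywhere and that preimages of null sets are null. The map keeps $K-2$ signatures. It replaces $s=s_{k+1}$ by a lowest eigenvector $v$ of $M+pss^*$, where $p=p_{k+1}$ and $M=W+\sum_{j\ne k,k+1}p_js_js_j^*$.

The smallest eigenvalue of $M$ is simple for almost every choice of the $K-2$ signatures. Indeed, the exceptional set is semialgebraic. If it had positive measure, it would contain an open set on which the lowest eigenspace $E$ has constant dimension at least two. By first-order perturbation theory, every variation $p_j(xs_j^*+s_jx^*)$ with $x\perp s_j$ would then compress to a scalar on $E$. For nonzero $x\in E\cap s_j^\perp$ this compression has trace zero, so it vanishes, and $s_j\perp E$. Thus $W$ is scalar on $E$, and admissibility gives $E\subset\ker(W-w_{\min})$. But $m<K$, so for almost every choice the $K-2$ signatures are orthogonal to at most a line in that space. This is a contradiction.

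Fix such an $M$, and let $s$ be orthogonal to none of its eigenspaces. The smallest eigenvalue $\mu$ of $M+pss^*$ is then simple and lies strictly between the two smallest eigenvalues of $M$. So $v$ is an analytic function of $s$, and $(M-\mu)v=-p(s^*v)s\ne0$. Consequently

$$|(M-\mu)v|^2+p\,v^*(M-\mu)v=0 .$$

Given $v$, this is a monic quadratic equation for $\mu$, and $\mu$ determines $s$. Hence $s\mapsto v$ is at most two-to-one. By analyticity and the constant rank theorem, it is a local diffeomorphism almost everywhere, so preimages of null sets are null. Fubini's theorem completes the proof. $\square$

## 3 FAILURE OF THE NOISE-FREE ITERATION

The instability of an elusive N.E. may involve just two users, each amplifying the other's deviation. Suppose that at the equilibrium one of them is indifferent among all directions in a plane. Near the equilibrium, her choice in that plane is decided by the deviations of the other users, however small these are. We shall arrange four other users so that their decaying deviations turn her through almost a right angle in each round. Her partner's deviation then always points in nearly the wrong direction to be amplified.

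**Theorem 1:** Let $\mathbb F=\mathbb R$, $N=7$ and $K=6$. There are a positive definite $W$, with one double eigenvalue and five simple ones, and a nonempty open set of power vectors with the following property. For each of these power vectors there is a nonempty open set of initial profiles from which

1. every best response along the trajectory is unique;
2. every limit point of the trajectory is an elusive N.E., so that $\lim_tf(s[t])>\min f$;
3. one signature turns through more than $80^\circ$ in every round after the first.

Proof: We choose three parameters $\tau$, $\psi$, $\varepsilon$, in that order.

*Step 1: a rotating Gauss–Seidel iteration.* Let $\tau>0$ be small and let $\psi$ be near $3\pi/8$. Put

$$\mu=\tau e^{i\psi},\qquad \nu=-\frac{2\tau\cos\psi}{1-\tau^2},\qquad a=-\nu\tau^2,\qquad b=\tau^2+2\nu\tau\cos\psi .$$

The polynomial $X^3+aX^2+bX+a$ has roots $\mu,\bar\mu,\nu$. Also $0<|\nu|<\tau$, because $0<2\cos(3\pi/8)<1$. Let $C=I+L+L^T$ be the $4\times4$ circulant matrix with first row $(1,a,b,a)$, where $L$ is strictly lower triangular. It is positive definite for small $\tau$.

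Let $A=-(I+L)^{-1}L^T$. The equation $z'=Az$ says that the list $(\xi_1,\dots,\xi_8)=(z,z')$ satisfies $\xi_j+a\xi_{j-1}+b\xi_{j-2}+a\xi_{j-3}=0$ for $5\le j\le8$. So the eigenvalues of $A$ are $\lambda=\mu^4$, $\bar\lambda$, $\nu^4$ and $0$, and $v_0=(1,\mu,\mu^2,\mu^3)^T$ is an eigenvector for $\lambda$.

The row $\varphi=(1,\mu^{-1},\mu^{-2},\mu^{-3})$ satisfies $\varphi(\lambda(I+L)+L^T)=0$. Hence $\ell_0=\varphi(I+L)/\kappa$ is the left eigenvector with $\ell_0v_0=1$, where

$$\kappa=\varphi(I+L)v_0=4+\frac{3a}{\mu}+\frac{2b}{\mu^2}+\frac a{\mu^3}=3+\frac{2a}\mu+\frac b{\mu^2}.$$

Put $v=\omega v_0$ and $\ell=\bar\omega\ell_0$, where $|\omega|=1$ and $\omega$ is chosen near $1$ so that $v^TCv>0$. Define

$$n=\frac{v^*Cv}{v^TCv},\qquad Y=\big(I+(I+L)^{-1}\big)(I-A),\qquad \Delta=\operatorname{Re}\frac{\ell Y(nv-\bar v)}{\lambda}. \tag{5}$$

Since $\ell\bar v=0$, we have

$$\ell Yv=(1-\lambda)(1+4/\kappa),\qquad \ell Y\bar v=(1-\bar\lambda)\,\bar\omega^2\,\varphi\bar v_0/\kappa .$$

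Take $\psi=3\pi/8$ for the moment. Then $\lambda=-i\tau^4$ and $\varphi\bar v_0=1-(\sqrt2-1)i$. As $\tau\to0$, both $n$ and $\omega$ tend to $1$, and $\kappa$ tends to $\kappa_0=3+(\sqrt2-1)e^{-3\pi i/4}$. Therefore

$$\tau^4\Delta\ \longrightarrow\ -\operatorname{Im}\frac{3+(\sqrt2-1)i}{\kappa_0}=-\frac2{|\kappa_0|^2}<0 .$$

Fix a small $\tau<1/4$ for which $\Delta<0$. Then move $\psi$ slightly away from $3\pi/8$, so that

$$\Delta<0,\qquad 0<|\cos4\psi|<\tau^4/2 . \tag{6}$$

In particular, $\bar\lambda/\lambda$ is not real.

*Step 2: the game.* Write $\mathbb R^7$ as an orthogonal sum $F\oplus\mathbb Re\oplus E$, with $\dim F=2$, $|e|=1$ and $\dim E=4$. Let $c_1,\dots,c_4$ be unit vectors in $E$ with Gram matrix $(I+C)/2$. Number the users $0,\dots,5$, and give them powers $\varepsilon,2,2,2,2,\varepsilon$. Set

$$W|_F=0,\qquad We=-\tfrac\varepsilon2e,\qquad W|_E=I-2\sum_jc_jc_j^T .$$

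A multiple of $I$ will be added at the end.

Let $\sigma^*=(c_1,\dots,c_4,e)$. For a profile $\sigma$ of users $1,\dots,5$ in $F^\perp$, let $R^\perp(\sigma)=W|_{F^\perp}+\sum_jp_j\sigma_j\sigma_j^T$. Let $Z$ be the set of $\sigma$ near $\sigma^*$ such that $\sigma_5=e$, the other four signatures lie in $E$, and $R^\perp(\sigma)=I$ on $E$.

If $s_0\in F$ and $\sigma\in Z$, then $(s_0,\sigma)$ is an N.E. Indeed, $R_0$ vanishes on $F$ and is positive definite on $F^\perp$. For $j\ge1$, the matrix $R_j$ has exactly one negative eigenvalue, with eigenvector $\sigma_j$. This eigenvalue is $-1$ for $j\le4$ and $-\varepsilon/2$ for $j=5$. The equilibrium is elusive: for the variation $x_0=-2e$, $x_5=s_0$, formula (2) gives

$$q=2\varepsilon^2-4\varepsilon^2+\varepsilon^2<0 .$$

*Step 3: one round near these equilibria.* The outcome of a round does not depend on the old $s_0$. For $j\ge1$ write

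$$s_j=\frac{\sigma_j+rz_j}{\sqrt{1+r^2|z_j|^2}},$$

where $\sigma$ is near $\sigma^*$, $z\in F^5$ is bounded, and $r>0$ is small. Put $B=\sum_jp_j\sigma_jz_j^T$.

We look for an eigenvector $u+ry$ of $R_0$ with eigenvalue $r^2\gamma$, where $u\in F$ is a unit vector and $y\in F^\perp$. After division by $r^2$ and $r$ respectively, the two components of the eigenvector equation are analytic in $r$ and read

$$\sum_jp_jz_jz_j^Tu+B^Ty=\gamma u+O(r^2),\qquad Bu+R^\perp y=O(r^2).$$

At $r=0$ they give $y=-(R^\perp)^{-1}Bu$ and $Gu=-\gamma u$, where $G=B^T(R^\perp)^{-1}B-\sum_jp_jz_jz_j^T$.

Suppose the two eigenvalues of $G$ are distinct. The implicit function theorem continues both solutions analytically in $(r,\sigma,z)$. The other five eigenvalues of $R_0$ stay near those of $R^\perp\succ0$. So for small $r>0$ the best response of user $0$ is unique, and at $r=0$ its vector $u$ is the top eigenvector of $G$. At $\sigma=\sigma^*$,

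$$G=2\sum_{j,k\le4}C_{jk}z_jz_k^T+\varepsilon z_5z_5^T .$$

Identify $F$ with $\mathbb C$, and write $z=(\hat z,z_5)\in\mathbb C^4\times\mathbb C$. For a unit vector $u$, the number $u^TGu$ equals $\frac12\operatorname{Re}(\bar u^2g)$ plus a constant, where $g=2\hat z^TC\hat z+\varepsilon z_5^2$. So the eigenvalues are distinct when $g\ne0$. The top eigenvector $u$ and the orthogonal projection $\Pi$ onto it are then given by

$$u^2=g/|g|,\qquad \Pi w=\tfrac12(w+u^2\bar w). \tag{7}$$

Users $1,\dots,5$ face simple smallest eigenvalues, so their responses are unique and analytic in $(r,\sigma,z)$. At $r=0$ these responses lie in $F^\perp$ and equal $T(\sigma)$, where $T$ is one round of the five-user game in $F^\perp$.

Now take $\sigma=\sigma^*$, and let $rz'_j+O(r^2)$ be the $F$-component of the new $s_j$. Collecting the terms of order $r$ in the $F$-components of the eigenvector equations gives

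$$\sum_{k<j}C_{jk}z_k'+\sum_{j<k\le4}C_{jk}z_k+\varepsilon\,(u\cdot z_j'+y\cdot c_j)\,u=-z_j'\quad(1\le j\le4),$$

$$\varepsilon\,(u\cdot z_5'+y\cdot e)\,u=-\tfrac\varepsilon2z_5' .$$

Here $y\cdot c_j=-\sum_k(I+C)_{jk}\,z_k\cdot u$ and $y\cdot e=-2z_5\cdot u$. With $\Pi$ acting on each coordinate, we obtain

$$(I+L)\hat z'+L^T\hat z=\varepsilon\,\Pi\big((I+C)\hat z-\hat z'\big),\qquad z_5'=\tfrac43\Pi z_5 . \tag{8}$$

Equations (7) and (8) define a map $z'=\Lambda_\varepsilon(z)$. It is real analytic in $(\varepsilon,z)$ for $\varepsilon$ near $0$ and $g\ne0$, and it commutes with multiplication by nonzero complex numbers. We have shown that, for fixed $\varepsilon>0$ and locally uniformly on $\{g\ne0\}$, one round sends $(\sigma,\,rz)$ to

$$\Big(T(\sigma)+O(r),\ \ r\big[\Lambda_\varepsilon(z)+O(r+|\sigma-\sigma^*|)\big]\Big). \tag{9}$$

*Step 4: an attracting rotation.* Consider the normalized map $z\mapsto z'/\ell\hat z'$ on the affine space $\{\ell\hat z=1\}$. We claim that for small $\varepsilon>0$ it has a fixed point $z^*$ near $(v,0)$ at which its derivative has spectral radius less than $1$.

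First restrict to the invariant set $z_5=0$. At $\varepsilon=0$ the map is the affine map $\hat z\mapsto A\hat z/\lambda$, and it fixes $v$. As a real map, it has the simple eigenvalues $\bar\lambda/\lambda$ and $\lambda/\bar\lambda$, and its other eigenvalues have modulus less than $1$. No eigenvalue equals $1$, so the fixed point continues analytically in $\varepsilon$.

We compute the first-order change in the eigenvalue $\bar\lambda/\lambda$. Because the unperturbed map is affine, the displacement of the fixed point does not contribute. It therefore suffices to put $\hat z=v+\zeta\bar v$ and compute $\partial\zeta'/\partial\zeta$ at $\zeta=0$, where $\zeta'=\bar\ell\hat z'/\ell\hat z'$.

By (8) and the identity $(I+L)^{-1}C=I-A$,

$$\hat z'=A\hat z+\varepsilon Y\Pi\hat z+O(\varepsilon^2).$$

By (7), $u^2=1+n(\zeta-\bar\zeta)+O(|\zeta|^2)$, and so

$$\Pi\hat z=\tfrac12\big[v+\bar v+(1+n)\zeta\bar v+\bar\zeta(v-n\bar v)\big]+O(|\zeta|^2).$$

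The perturbed eigenvalue is therefore

$$\frac{\bar\lambda+\frac\varepsilon2(1+n)\,\overline{\ell Yv}}{\lambda+\frac\varepsilon2\,\ell Y(v+\bar v)}+O(\varepsilon^2).$$

Its modulus is $1+\frac\varepsilon2\Delta+O(\varepsilon^2)$, which is less than $1$ for small $\varepsilon>0$ by (6). The same holds for its conjugate.

Write $\Lambda_\varepsilon(z^*)=\lambda_\varepsilon z^*$, so that $\lambda_\varepsilon\to\lambda$ as $\varepsilon\to0$. The variable $z_5$ enters $\hat z'$ only through $z_5^2$. So the remaining block of the derivative is $z_5\mapsto\frac43\lambda_\varepsilon^{-1}\Pi z_5$. This real-linear map has rank one, and its eigenvalues are $0$ and $\frac43\operatorname{Re}(1/\lambda_\varepsilon)$. The latter tends to $\frac43\tau^{-4}\cos4\psi$, which has modulus less than $2/3$ by (6). This proves the claim.

*Step 5: the components in $F^\perp$.* A tangent vector at $\sigma^*$ has components $h_j+\xi_je$ for $j\le4$, with $h_j\in E\cap c_j^\perp$, and a fifth component $y\in E$. Put $S(h)=2\sum_j(h_jc_j^T+c_jh_j^T)$.

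The map $S$ is onto the traceless symmetric operators on $E$. Indeed, a symmetric operator orthogonal to its range has every $c_j$ as an eigenvector. The $c_j$ span $E$ and consecutive ones are not orthogonal, so that operator is scalar. Thus $Z$ is a manifold, with tangent space $\{S(h)=0,\ \xi=0,\ y=0\}$ at $\sigma^*$.

For the five-user game, (2) gives

$$q=\operatorname{tr}S(h)^2+2\Big[\big|2\textstyle\sum_j\xi_jc_j+\varepsilon y\big|^2-(2-\varepsilon)|\xi|^2+\varepsilon(1-\tfrac\varepsilon2)|y|^2\Big].$$

Substitute $y=\eta/\sqrt\varepsilon$. As $\varepsilon\to0$, the bracket tends to the positive definite form $2\xi^TC\xi+|\eta|^2$. So for small $\varepsilon$ we have $q\ge0$, and its kernel is the tangent space of $Z$. Fix $\varepsilon$ small enough for this and for Step 4, and also so that $|\lambda_\varepsilon|<1/4$ and $|\cos\arg\lambda_\varepsilon|<1/10$.

By Proposition 2, the derivative of $T$ at $\sigma^*$ contracts $q$ by a fixed factor. Choose coordinates $\sigma=(\sigma_\parallel,\sigma_\perp)$ centered at $\sigma^*$, with $Z=\{\sigma_\perp=0\}$, and measure $\sigma_\perp$ by $\sqrt q$. Since $T$ fixes $Z$ pointwise, there is $\theta<1$ such that, near $\sigma^*$,

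$$|T(\sigma)_\perp|\le\theta|\sigma_\perp|,\qquad T(\sigma)_\parallel-\sigma_\parallel=O(|\sigma_\perp|).$$

*Step 6: the trap.* Write the $F$-components of users $1,\dots,5$ as $\alpha z$, with $\alpha\in\mathbb C\setminus\{0\}$ and $\ell\hat z=1$, and put $r=|\alpha|$. Rotations of $F$ are symmetries of the game, so (9) applies after a rotation. Measure $z-z^*$ in a norm in which the derivative from Step 4 is a contraction. Then there are $\theta<1$ and $C_0$ such that, whenever $r$, $|\sigma|$ and $|z-z^*|$ are small, one round gives

$$\begin{aligned}
&0<r'\le r/2, &&|\sigma'_\perp|\le\theta|\sigma_\perp|+C_0r,\\
&|\sigma'_\parallel-\sigma_\parallel|\le C_0(|\sigma_\perp|+r),\qquad &&|z'-z^*|\le\theta|z-z^*|+C_0(r+|\sigma|).
\end{aligned}\tag{10}$$

Start with $0<r<\delta$, $|\sigma|<\delta$, $|z-z^*|<\delta$ and arbitrary $s_0$. These conditions define a nonempty open set of profiles. As long as (10) applies, its first line gives $\sum_t(r[t]+|\sigma_\perp[t]|)=O(\delta)$. Its second line then gives $|\sigma[t]|+|z[t]-z^*|=O(\delta)$, uniformly in $t$. For small $\delta$, induction shows that (10) applies forever.

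Hence all best responses are unique, $r[t]\to0$, and $\sigma[t]$ converges to a point of $Z$. The distance from $s_0[t]$ to $F$ also tends to zero. By Step 2, every limit point is an elusive N.E. In each round $\alpha$ is multiplied by $\lambda_\varepsilon+O(\delta)$. So the line of $s_0$ turns through $\arg\lambda_\varepsilon+O(\delta)$ modulo $\pi$, an angle greater than $80^\circ$.

*Step 7: perturbing the data.* Vary the powers and $W|_E$ slightly. Since $S$ is onto, the manifold $Z$ persists and varies smoothly; it is now defined by requiring $R^\perp$ to be scalar on $E$. The strict inequalities of Step 2 persist, as do the rotational symmetry and the contraction of $T$ toward $Z$. The construction in Step 3 is analytic in the data. So (10) still holds, except that its last inequality gains a term proportional to the size of the perturbation. If this size is at most $\delta$, Step 6 applies unchanged.

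We may therefore give $W|_E$ four simple eigenvalues near $-1$, and still let the powers range over an open set. Adding $3I$ makes $W$ positive definite. This concludes the proof. $\square$

## 4 CONVERGENCE OF THE NOISE-FREE ITERATION

At the equilibria of Theorem 1, user $0$ can turn within $F$ without affecting anyone else. For admissible $W$ this cannot happen at an equilibrium that attracts typical play: every move along a tie is felt by some other user. This is the hypothesis of Proposition 3. For most powers we can go further and exclude ties in the limit altogether.

List the eigenvalues of $W$ with multiplicity as $w_1,\dots,w_N$. Write $w(I)=\sum_{a\in I}w_a$ and $p(J)=\sum_{j\in J}p_j$. Call the powers *nonresonant* if they are pairwise distinct and

$$\frac{w(I)+p(J)}{|I|}-\frac{w(I')+p(J')}{|I'|}\ne p_k \tag{11}$$

for all disjoint nonempty index sets $I,I'$, all disjoint sets of users $J,J'$, and all $k\in J$. The case $|I|=1$, $J=\{k\}$, $J'=\varnothing$ is exempt from (11). In every other case equality in (11) defines an affine hyperplane. So, for each $W$, the resonant powers lie on finitely many hyperplanes.

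**Theorem 2:** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $W$ be admissible, and fix any positive powers. For almost every $s[0]$, the eigen-iteration is uniquely determined and has the following properties.

(a) If $s[t]$ converges, its limit is optimal.

(b) If the powers are nonresonant, $s[t]$ converges to an optimal profile.

(c) If $\rho_1-\rho_N<\min_kp_k$ at some time, $s[t]$ converges to an optimal profile.

Proof: Uniqueness follows from Proposition 4. Since $m<K$, almost every $s[0]$ has $\rho_N>w_{\min}$, and we assume this. Because $\rho_N$ never decreases, every limit point has the following property:

$$\rho_N\text{ is not a repeated eigenvalue of }W. \tag{12}$$

*Part (a).* We claim that $\ker H\cap\ker D=\{0\}$ at every N.E. satisfying (12). Put $\rho=\rho_N$ and $E=\ker(R-\rho)$, and suppose $Dx=Hx=0$.

At an N.E. we have $R\succeq R_k\succeq(\beta_k-p_k)I$. So if $x_k\ne0$, the equation $Dx=0$ gives $x_k\in E$ and $\beta_k=\rho+p_k$. Hence $B=\sum_kp_kx_ks_k^*$ vanishes on $E$ and has its range in $E$, and $\dot R=B+B^*$. Each $s_j$ lies in $E$ or in $E^\perp$. In both cases, $(Hx)_j=0$ and (3) give

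$$Bs_j=p_jx_j,\qquad B^*s_j=0. \tag{13}$$

Multiply these equations by $p_js_j^*$ and sum over $j$:

$$B(R-W)=\sum_jp_j^2x_js_j^*=B(R-\rho),\qquad B^*(R-W)=0 .$$

Since $RB=\rho B$, these identities say that $WB^*=\rho B^*$ and $WB=\rho B$. The ranges of $B$ and $B^*$ are orthogonal, so $B\ne0$ would contradict (12). Thus $B=0$, and (13) gives $x=0$. This proves the claim.

By Proposition 1, Proposition 3 now applies in product coordinates at each suboptimal N.E. satisfying (12). Countably many of the interiors of the resulting neighborhoods $U$ cover these equilibria. Let $\mathcal N$ be the union of the corresponding null sets $\Sigma'$.

The limit of a convergent trajectory is an N.E. If it is suboptimal, the trajectory eventually stays in one of these neighborhoods, so $s_{-1}[t]\in\mathcal N$ for some $t$. By Proposition 4, this happens only for a null set of initial profiles.

*Parts (b) and (c).* We first show that, for all late moves, the gap between the two smallest eigenvalues of the mover's matrix $R_k$ is bounded away from zero.

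Suppose not. By compactness and a diagonal argument, shifts of the sequence of single moves converge to a two-sided sequence of profiles $(y_n)_{n\in\mathbb Z}$. Each step of this sequence is a best response, taken in round-robin order, and $f$ is constant along it. At $y_0$, the mover's matrix has a repeated smallest eigenvalue.

Since $f$ is constant, each mover's old signature is also a best response. If the smallest eigenvalue of her matrix $R_k$ is simple, the profile does not change. If it is repeated, it equals $\rho=\rho_N$. Her old and new signatures are then eigenvectors of the old and new $R$, with eigenvalue $\rho+p_k$. Such a move preserves the spectrum of $R$, and can change only the spectral projections for $\rho$ and $\rho+p_k$.

In particular, $\rho_1-\rho_N\ge p_k$ at $y_0$, where $k$ is the mover. Since $\rho_1-\rho_N$ never increases, this is impossible in case (c).

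In case (b) the powers are distinct. So each spectral projection $P$ of $R$, other than the one for $\rho$, can be changed by at most one user. Consider the interval between two consecutive moves of a user $j$. Her signature is fixed on this interval and is an eigenvector of $R$ at both ends. Each $P$ changes at most once in the interval, so at every intermediate time it equals its value at one of the ends. Hence $Ps_j\in\{0,s_j\}$ for each such $P$, and $s_j$ is an eigenvector of $R$ throughout. This holds for every $j$, so $y_0$ is a critical point.

The eigenspaces of $R(y_0)$ for $\rho+p_k$ and for $\rho$ are therefore invariant under $W$. Taking traces on them gives

$$\rho+p_k=\frac{w(I)+p(J)}{|I|},\qquad \rho=\frac{w(I')+p(J')}{|I'|}.$$

Here $J\ni k$ and $J'$ are the sets of users whose signatures lie in the two eigenspaces. By (11), we must have $|I|=1$, $J=\{k\}$ and $J'=\varnothing$. But then $W$ equals $\rho$ on both eigenspaces, contrary to (12). This proves the bound on the gap.

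We finish with the Łojasiewicz argument of [14]. Let $d_t$ be the distance from $s[t]$ to $s[t+1]$, and put $f_t=f(s[t])-\lim_jf(s[j])$. By the bound on the gap, $f_t-f_{t+1}\ge cd_t^2$ for large $t$ and some $c>0$. The $k$th partial gradient vanishes just after user $k$ moves, so $|\nabla f(s[t])|=O(d_t)$.

If $f_t=0$ for some large $t$, the trajectory is constant from then on. Otherwise, since $f$ is analytic on a compact manifold, Łojasiewicz's inequality gives $f_t^{\,\vartheta}=O(|\nabla f(s[t])|)=O(d_t)$ for some $\vartheta\in(0,1)$. By concavity, for large $t$ and some $c'>0$,

$$f_t^{1-\vartheta}-f_{t+1}^{1-\vartheta}\ge(1-\vartheta)f_t^{-\vartheta}(f_t-f_{t+1})\ge c'd_t .$$

Thus $\sum_td_t<\infty$, and $s[t]$ converges. By (a), its limit is optimal. This concludes the proof. $\square$

## 5 CONCLUSIONS

A random start cannot in general replace the perturbations of [1], [6] or the escape procedure of [3]. With one repeated noise eigenvalue, the elusive equilibria can attract an open set of initial profiles, even though each of them is a strict saddle. For admissible noise and nonresonant powers, a random start suffices with probability one. Since the counterexample holds on an open set of powers, the hypothesis on the noise cannot be dropped from Theorem 2(b).

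Two questions remain. First, the counterexample uses very unequal powers, and we have estimated neither the size of its basin nor the resulting loss of capacity. Second, for resonant powers, including equal powers in white noise, our result is incomplete. For almost every start, a trajectory that misses the optimum must have no limit and must keep $\rho_1-\rho_N\ge\min_kp_k$ forever. We have not proved that such trajectories form a null set.
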